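# Deconfounding Bayesian Networks in Polynomial Time via Balanced Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden variable with $k$ values and an edge into each of $n$ observed variables confounds every causal relationship among them. The known remedy is to identify the resulting mixture of Bayesian networks. This needs separation or genericity assumptions and can take time exponential in $k$. We show that nearly all causal effects can be computed without identifying the mixture.

For any known DAG of bounded in-degree, assuming only positivity, we estimate the effects of intervening on each of the $n$ variables in time $k^{O(1)}n^{O(q)}$, with mean squared errors that *sum* to $O(qk^{1/q})$. Polynomial time therefore deconfounds all but $O(k^{0.01})$ variables to any fixed accuracy, however large $n$ is. The same holds for continuous confounders of bounded information. It also holds when only the causal order is known and each source has its own unknown bounded-degree DAG. A statistical query lower bound matches the trade-off up to the constant in the exponent, and the endpoint $\Theta(\log k)$ is optimal among all estimators.

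## 1 Introduction

An association tells us what to expect when we watch a system, and a causal effect tells us what to expect when we act on it. Passing from one to the other without experiments requires adjusting for common causes. In data pooled from several populations, the population is itself a common cause of everything measured, and it is often unrecorded. Graphical criteria then leave the effects of interest unidentified.

Gordon, Mazaheri, Rabani and Schulman (2023) argued that a confounder with only $k$ values should have limited power to hide the causal dynamics. They asked how $k$ trades against the sample and time complexity of causal inference. Their algorithm recovers the entire mixture. It needs a known graph of small maximum degree, $\Omega(k)$ variables, and sources that are separated in every product mixture the algorithm creates. The subroutine it calls takes time exponential in $k$.

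This paper determines how much a $k$-valued confounder can hide when no separation is assumed. It can hide any single effect. The total damage, however, is $\Theta(\log k)$ for an unrestricted estimator and at most an arbitrarily small power of $k$ for a polynomial-time one. Neither quantity grows with the number of variables.

### 1.1 Problem Statement

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be binary observables listed in a causal order. A hidden *source* $U\sim\pi$ is a parent of all of them. The *mechanism* of $X_i$ in source $u$ is
$$\theta_{u,i}(x)=\Pr(X_i=1\mid X_{<i}=x_{<i},\,U=u).$$
Let $P_u$ be the distribution of $X$ in source $u$, and let $P=\int P_u\,d\pi(u)$. The intervention $\mathrm{do}(X_S=b)$ replaces the mechanisms in $S$ by constants. From independent samples of $P$ we wish to estimate
$$\psi(S,b,f)=\mathbb E[f(X)\mid \mathrm{do}(X_S=b)],\qquad f:\{0,1\}^n\to[0,1].$$

**Assumptions.** The algorithm is given the parameters $k,\eta,d$ below.

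1. *The confounder has effective size at most $k$.* With $L_u(x)=P_u(x)/P(x)$, we require
$$\kappa:=\mathbb E\,L_U(X)\le k.$$
We have $\kappa=\sum_x\mathbb E[P_U(x)\mid X=x]\le\sum_x\sup_uP_u(x)$, so every $U$ with at most $k$ values qualifies. So do continuous confounders. Suppose $U\in[0,1]^D$ and the mechanisms are $1$-Lipschitz in $\|u\|_\infty$. Within a grid box of side $\eta/n$, $P_u(x)$ varies by a factor of at most $e$, so $k=e\lceil n/\eta\rceil^D$ works.

2. *The mechanisms are positive.* They take values in $[\eta,1-\eta]$.

3. *One of two kinds of structure is available.*
   - **Known graph.** All sources are Markovian on a given DAG of in-degree at most $d$. Out-degrees are unrestricted, so a Markov boundary may contain every other vertex.
   - **Known order.** Each source is Markovian on its own unknown DAG. That DAG respects the given order and has in-degrees and out-degrees at most $d$.

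We assume no separation, genericity, faithfulness or minimum source weight, and no relation between $n$ and $k$. The letter $C$ and the notation $O(\cdot)$ denote constants that depend only on $d\ge1$ and $\eta$.

### 1.2 Summary of contributions

**Theorem 1 (Causal effects).** For every integer $q\ge1$ there is an algorithm that takes $m=k^2n^{O(q)}$ samples, runs in time $m^{O(1)}$, and returns an estimator $\hat\psi$ with the following property. For every model satisfying the assumptions there are $\varepsilon_1,\dots,\varepsilon_n\ge0$ with
$$\sum_{i=1}^n\varepsilon_i^2\le C\,q\,k^{1/q}$$
such that for all nonempty $S$, all $b$ and all $f$,
$$\Big(\mathbb E\,\big|\hat\psi(S,b,f)-\psi(S,b,f)\big|^2\Big)^{1/2}\le\eta^{-|S|}\sum_{i\in S}\varepsilon_i .$$

Hence for all but $O(qk^{1/q}/\varepsilon^2)$ variables, the effect on every outcome $f$ has root mean squared error at most $\varepsilon$. Constant $q$ gives polynomial time, and $q=\lceil\ln 2k\rceil$ gives total error $O(\log 2k)$. For a Lipschitz confounder of any fixed dimension, the average mean squared error is $O(n^{-0.99})$ in polynomial time.

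Theorem 1 follows from a stronger statement. Write $X^1,\dots,X^m$ for the samples and $U^1,\dots,U^m$ for their sources. We recover the propensities $p^s_i=\theta_{U^s,i}(X^s)$ that an observer of $U$ would use.

**Theorem 2 (Propensities and mechanisms).** With the same resources, or any larger $m$, the algorithm outputs mechanisms $\hat\theta^s_i$ for each sample $s$ such that
$$\mathbb E\,\frac1m\sum_s(\mathrm{err}_s)^q\le k\,(Cq)^q .$$
With a known graph, $\mathrm{err}_s=\sum_i(\hat\theta^s_i(X^s)-p^s_i)^2$. With a known order, it is the larger quantity $\mathrm{err}_s=\sum_i\max_x(\hat\theta^s_i(x)-\theta_{U^s,i}(x))^2$.

If the sources do differ in aggregate, the whole mixture can be recovered in polynomial time.

**Corollary 3 (Identification).** In the known-order setting, let $U$ take $k$ values, each with probability at least a given $\pi_{\min}$, and let $0<\delta<1$. Suppose that for a sufficiently large $C$ and all $u\ne u'$,
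$$\sum_i\max_x\big(\theta_{u,i}(x)-\theta_{u',i}(x)\big)^2\ge Cq\,(\delta\pi_{\min})^{-2/q}.$$
Then in time $n^{O(q)}(\delta\pi_{\min})^{-O(1)}$, with probability at least $0.9$, we can recover every weight and every entry of every mechanism to within $\delta$, up to relabeling the sources.

A statistical query (SQ) algorithm sees $P$ only by asking for expectations of $[-1,1]$-valued functions, which are answered to within a tolerance (Kearns, 1998).

**Theorem 4 (Lower bounds).** Let $1\le q\le\log_2k$ and $n\ge100(qk^{1/q})^4$. Take $\eta=1/4$, and let the known graph consist of $\lfloor n/2\rfloor$ disjoint edges $A_j\to B_j$. Consider the worst-case sum of mean squared errors for $\psi_j=\Pr(B_j=1\mid\mathrm{do}(A_j=1))$ over models with at most $k$ sources.

1. For every SQ algorithm making at most $n^{q/4}/4$ queries of tolerance $n^{-q/8}$, this sum is $\Omega(qk^{1/q})$.
2. For every estimator, even one given $P$ exactly, it is $\Omega(\log k)$.

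The algorithm rests on one observation. If two samples come from the same source and agree on the parents of $X_i$, then their difference at $X_i$ has mean zero given all earlier coordinates of both. This property mentions no unknown parameter, and it is a *linear* condition on a distribution over pairs of samples. A convex program can therefore find a well-spread fractional matching of the samples that has the property up to degree $O(q)$.

The matching need not pair equal sources, since the sources may be unidentifiable. The main work is to show that it pairs sources with nearby mechanisms. One obstacle is vertices of high out-degree, which destroy concentration. The other, when the graph is unknown, is that agreement on the parents cannot be observed.

**Organization.** Section 2 defines the matching program, and Section 3 bounds the distance between matched sources. Section 4 turns the matching into estimates. Section 5 removes knowledge of the graph. Appendix A gives pseudocode, and Appendices B–F contain the proofs.

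### 1.3 Background

Gordon et al. (2023) reduce mixtures of Bayesian networks to mixtures of products. For $\zeta$-separated products, Gordon et al. (2024) achieve complexity $(1/\zeta)^{O(k)}$. With $O(k)$ variables, exponential dependence on $k$ is necessary for identification (Rabani et al., 2014). Mazaheri et al. (2026) recover a shared DAG up to Markov equivalence for generic parameters, using $n^{O(\Delta^2\log k)}$ rank tests at maximum degree $\Delta$. They do not need the order. Anandkumar et al. (2012) and Saha et al. (2026) also work with identifiable mixtures. The survey of Sood and Shah (2026) lists continuous latent spaces and overlapping components as open directions.

Theorem 1 covers both of those cases. It leaves a few effects undetermined, which Theorem 4 shows is unavoidable. Corollary 3 recovers everything, but may need more variables than the exponential-time methods.

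Wang and Blei (2019) and Ranganath and Perotte (2018) proposed that having many causes helps to remove a shared confounder. D'Amour (2019) and Ogburn et al. (2019) showed that this does not identify effects in general. Theorem 1 gives a sense in which the proposal is right. The information-theoretic reason is the standard chain rule $\sum_iI(U;X_i\mid X_{<i})\le\ln k$, which says that most variables are nearly unconfounded given their entire past. The difficulty is that there are exponentially many pasts.

The closest techniques come from list-decodable mean estimation and clustering, where $k^{O(1/q)}$ trade-offs were found by Hopkins and Li (2018), Kothari et al. (2018) and Diakonikolas et al. (2018). The last of these also gives an SQ bound. For an empty graph and finitely many sources, bounds of the type in Theorem 2 can be obtained from that line of work. We take the idea of working with differences of pairs from Diakonikolas et al. (2022). The new ingredients are the martingale balance conditions and the treatment of high out-degree, unknown graphs and continuous sources.

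**Other related work.** Feng (2020) matches units in nonlinear factor models, and Abadie et al. (2024) estimate latent propensities by matrix completion. Both rely on a factor structure for the measurements. Jiang et al. (2023) bound a single effect under a low-entropy confounder. Cheng et al. (2018) learn one Bayesian network in the presence of a small fraction of outliers.

Our program resembles the balancing weights of Zubizarreta (2015), applied to pairs. The last step is inverse probability weighting (Horvitz and Thompson, 1952). Lemma 11 is a pathwise martingale inequality in the spirit of Beiglböck and Siorpaes (2015). Lemma 7 uses the packing-or-covering recursion of the sunflower lemma (Erdős and Rado, 1960). Theorem 4 hides a moment-matching mixture on a random set of coordinates, as Chen and Moitra (2019) do, and uses the correlation argument of Feldman et al. (2017).

### 1.4 Notation

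Until Section 5 the graph is known. A *cell* $e$ at vertex $i$ is an assignment to the parents of $X_i$, and $x\in e$ means that $x$ agrees with it. Let $N$ be the total number of cells, so $n\le N\le2^dn$.

A *test* is a sequence $v=(v_1,\dots,v_n)$ in which $v_i$ is a real function of the parents of $X_i$. Its value on a cell $e$ is $v_e$. For any sequence of functions we write $\|v\|^2=\sum_i\max_xv_i(x)^2$.

We may assume $q\le n$, since $\mathrm{err}_s\le n$ always. We fix
$$r=10q,\qquad\beta=\eta^{2d}/2,\qquad\Gamma=(4rN)^{2r},\qquad m\ge k^2(CrN)^{8r}$$
with $C$ sufficiently large. We use Azuma's inequality in the form $\Pr(M\le-t)\le\exp(-t^2/(2\sum_jc_j^2))$, for a sum $M$ of martingale differences bounded by $c_j$.

## 2 Matching samples

### 2.1 Describing balance

*Twins* are two independent draws from $P_U$ with the same $U\sim\pi$. For a cell $e$ at vertex $i$, put
$$G_e(x,x')=\mathbf 1[x\in e]\,\mathbf 1[x'\in e]\,(x_i-x'_i).$$
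For a test $v$, put $Y_v=\sum_ev_eG_e$.

**Definition (Balance monomial).** A *balance monomial* is a product $G_{e_1}\cdots G_{e_l}$, $1\le l\le2r$, in which the vertex of $e_l$ is strictly later than the vertices of all the other cells.

There are at most $2N^{2r}$ balance monomials. Each has mean zero on twins, as one sees by conditioning on $U$ and on all coordinates before the last vertex.

### 2.2 Finding a matching

**Definition (Matching).** A *matching* is a nonnegative $m\times m$ matrix $W$ with zero diagonal whose row and column sums are at most $2$. For a quantity $F$ defined on pairs of samples, write $W[F]=\frac1m\sum_{s,t}W_{st}F_{st}$. An event stands for its indicator.

We charge a matching for being concentrated, for being imbalanced, and for leaving some sample with too few partners in some cell:
$$\Omega=\sum_{s,t}W_{st}^2,\qquad \mathrm{Imb}=\sum_{\phi}\big|W[\phi]\big|,\qquad \mathrm{Def}=\frac1m\sum_{s,e}\Big(2\beta-\sum_tW_{st}\mathbf 1[X^t\in e]\Big)_+ .$$
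Here $\phi$ ranges over balance monomials. The algorithm minimizes the convex function
$$\Phi=\Omega/k^2+\Gamma\,(\mathrm{Imb}+\mathrm{Def})$$
over matchings, to additive error $1$. From now on $W$ is its output, which is a function of the observed samples.

**Lemma 5.** $\mathbb E\,\Phi\le4$. In particular $\mathbb E\,\Omega\le4k^2$.

Balance gives every $Y_v$ the moments of a martingale.

**Lemma 6.** Every test with $\|v\|\le1$ satisfies $W[Y_v^{2r}]\le(2r)^r(2+\Phi)$.

## 3 Comparing matched sources

We compare the sources of two samples on the cells that the samples share:
$$V_{u,u'}(x,x')=\sum_{e:\;x,x'\in e}(\theta_{u,e}-\theta_{u',e})^2,\qquad V_{st}=V_{U^s,U^t}(X^s,X^t).$$

### 3.1 Handling high out-degree

For samples from sources $u$ and $u'$, the test $v=\theta_u-\theta_{u'}$ makes $Y_v$ equal to $V_{u,u'}$ plus a martingale. Lemma 6 then suggests a bound on $V$ proportional to $\|v\|$, which can be as large as $\sqrt n$. This would suffice if $V$ were concentrated at a constant fraction of $\|v\|^2$. It need not be, because disagreement at one vertex with many children switches off many cells at once. The next lemma replaces the single test by a family whose size does not depend on $n$.

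**Lemma 7.** There is a constant $C_0$ with the following property. For all sources $u,u'$, all $\ell\ge1$ and all $T\ge C_0\ell$, there is a family $\mathcal F$ of at most $C_0e^\ell$ tests of norm $1$ such that, for independent $X\sim P_u$ and $X'\sim P_{u'}$,
$$\Pr\Big(V_{u,u'}\ge T\ \text{ and }\ Y_v<\sqrt{T/C_0}\ \text{ for all }v\in\mathcal F\Big)\le C_0e^{-\ell}.$$

### 3.2 Averaging over sources

Lemmas 6 and 7 handle one pair of sources at a time. Assumption 1 lets us average over pairs, even when there are infinitely many.

**Lemma 8.** $\mathbb E\,W[V^q]\le k(Cq)^q$.

## 4 Recovering propensities and effects

Each sample borrows its mechanisms from its partners. Let $\hat\theta^s_i$ minimize
$$\sum_tW_{st}\big(X_i^t-g(X^t)\big)^2\tag{1}$$
over functions $g$ of the parents of $X_i$ with values in $[\eta,1-\eta]$.

Lemma 8 controls the bias of this fit. The weights depend on the data, so the noise needs a uniform bound. Put
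$$Z_v^t=\sum_iv_i(X^t)(X^t_i-p^t_i),\qquad \mathcal N_s=\sup_{\|v\|\le1}\sum_tW_{st}Z_v^t,$$
where the supremum is over tests.

**Lemma 9.** $\mathbb E\frac1m\sum_s\mathcal N_s^{2q}\le k(Cq)^q$.

Finally, let $\hat p^s_i(1)=\hat\theta^s_i(X^s)$ and $\hat p^s_i(0)=1-\hat p^s_i(1)$. The estimator is
$$\hat\psi(S,b,f)=\frac1m\sum_s\frac{\mathbf 1[X^s_S=b]\;f(X^s)}{\prod_{i\in S}\hat p^s_i(b_i)}.\tag{2}$$

## 5 Working without the graph

In the known-order setting, a cell at vertex $i$ is an assignment to any set of at most $2d$ earlier variables, so $N=n^{O(1)}$. A test chooses one such set $R_i$ for each $i$, together with a function $v_i$ of $X_{R_i}$. We put $v_e=0$ on cells over other sets.

Each matched pair will carry its own relaxed choice of graph. Introduce an indeterminate $z_{i,S}$ for each set $S$ of at most $d$ variables before $i$. Let $\mathcal Z$ be the polytope
$$z_{i,S}\ge0,\qquad\sum_Sz_{i,S}=1\ \text{ for all } i,\qquad\sum_i\sum_{S\ni j}z_{i,S}\le d\ \text{ for all } j.$$
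The parent sets of source $u$ define a $0/1$ point $z(u)\in\mathcal Z$. Redefine
$$G_e=\Big(\sum_Sz_{i,S}\,\mathbf 1[x_S=x'_S]\Big)\,\mathbf 1[x\in e]\,\mathbf 1[x'\in e]\,(x_i-x_i').$$
Balance monomials and the statistics $Y_v$ are now polynomials in $z$.

**Definition (Pseudo-measure).** Write $g\succeq0$ if $g$ is a sum of terms of degree at most $4r$, each a square times a (possibly empty) product of the affine constraints of $\mathcal Z$. An equality counts as two inequalities. A *pseudo-measure* is a linear functional on polynomials of degree at most $4r$ that is nonnegative on every $g\succeq0$.

The program now chooses a pseudo-measure $\mu_{st}$ and a number $\omega_{st}$ for each pair $s\ne t$, and one pseudo-measure $\nu$ with $\nu[1]=1$. It requires that $W_{st}=\mu_{st}[1]$ be a matching, and that
$$\mu_{st}[g]^2\le\omega_{st}\,\nu[g^2]\qquad\text{whenever }\deg g\le2r.\tag{3}$$
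Condition (3) stops a pair from choosing its graph to fit its own noise.

We set $W[F]=\frac1m\sum_{s,t}\mu_{st}[F_{st}]$ and $\Omega=\sum_{s,t}\omega_{st}$, and minimize the same $\Phi$. Taking $g=1$ in (3) gives $\sum W_{st}^2\le\Omega$. By the Schur complement, (3) is a linear matrix inequality, so this is a semidefinite program of size $m^{O(1)}$. The fit (1) is now taken over functions of any $d$ earlier variables.

**Lemma 10.** In the known-order setting, Lemmas 5, 6, 8 and 9 hold with $V_{st}=\|\theta_{U^s}-\theta_{U^t}\|^2$.

## 6 Conclusion

Causal inference under a limited global confounder does not require identifying the confounder. The total error over all treatments is $O(qk^{1/q})$ in time $k^{O(1)}n^{O(q)}$, and SQ algorithms cannot do essentially better.

Some limits remain. The polynomials have large degree, and the constants grow quickly with $d$ and $1/\eta$. The computational lower bound is proved only in the SQ model. We handle unknown graphs and unbounded out-degree separately, and handling both at once is open. One limit is inherent: the models in Appendix F show that $P$ does not determine *which* variables are the exceptions.

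## Appendix A. Algorithm pseudocode

**Input:** samples $X^1,\dots,X^m$, parameters $k,d,\eta,q$, and the graph or the order.

1. List the cells and the balance monomials.
2. Minimize $\Phi$ to additive error $1$, using the program of Section 2.2 or of Section 5.
3. For each sample $s$ and vertex $i$, compute $\hat\theta^s_i$ from (1).
4. Answer each query $(S,b,f)$ by (2).

We treat the constraints as satisfied exactly. The ellipsoid method meets them to within $2^{-j}$ in time polynomial in $m$ and $j$. The certificates used below have coefficients of magnitude at most $2^{\mathrm{poly}(m)}$, so the resulting error is negligible.

## Appendix B. Analyzing the matching program

**Proof of Lemma 5.** We exhibit a matching of expected cost at most $3$. Twins have density
$$K(x,x')=\int L_u(x)L_u(x')\,d\pi(u)$$
with respect to $P\times P$. Since $K(x,x')^2\le K(x,x)K(x',x')$ and $\mathbb E_PK(X,X)=\kappa$, we have $\mathbb E_{P\times P}K^2\le k^2$.

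Let $W^0_{st}=K(X^s,X^t)/(m-1)$ for $s\ne t$, and let $\epsilon=k/\sqrt{m-1}$. Then $\mathbb E\,\Omega(W^0)\le2k^2$. For $|f|\le1$, let $\bar f(x)$ be the mean of $f(X,X')$ on twins given $X=x$. Conditioning on $X^s$ and computing a variance gives
$$\mathbb E\Big|\sum_tW^0_{st}f(X^s,X^t)-\bar f(X^s)\Big|\le\epsilon.\tag{4}$$

Taking $f=1$ shows that the row sums $\rho_s$ of the symmetric matrix $W^0$ satisfy $\mathbb E|\rho_s-1|\le\epsilon$. Zero out row and column $s$ whenever $\rho_s>2$. The result is a matching. Since $\rho\le2|\rho-1|$ for $\rho>2$, the removed entries have expected sum at most $4\epsilon m$.

For a balance monomial $\phi$, the variables $\bar\phi(X^s)$ are independent, bounded by $1$, and have mean zero. So $\phi$ contributes at most $\epsilon+m^{-1/2}+4\epsilon\le6\epsilon$ to $\mathbb E\,\mathrm{Imb}$.

For $f=\mathbf 1[x'\in e]$, positivity gives $\bar f\ge2\beta$. So each cell contributes at most $5\epsilon$ to $\mathbb E\,\mathrm{Def}$.

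The expected cost is at most $2+17\Gamma N^{2r}\epsilon\le3$. ∎

**Lemma 11.** Let $h\ge1$ be an integer and let $|\Delta_i|\le\sigma_i$. Put $M_i=\sum_{j\le i}\Delta_j$ and $w_i=2\sum_{j>i}\sigma_j^2$. Let $H(y,w)=\mathbb E(y+\sqrt w\,g)^{2h}$ for a standard Gaussian $g$. Then
$$M_n^{2h}\le\Big(2h\sum_i\sigma_i^2\Big)^h+\sum_i\Delta_i\,\partial_yH(M_{i-1},w_i).$$

**Proof.** For $j\ge1$, convexity gives
$$(y-\Delta)^{2j}-y^{2j}+2jy^{2j-1}\Delta\ge0.\tag{5}$$
Adding (5) and using $|\Delta|\le\sigma$,
$$(y+\Delta)^{2j}-2jy^{2j-1}\Delta\le y^{2j}+2\sum_{l\ge1}\binom{2j}{2l}\Delta^{2l}y^{2j-2l}\le\mathbb E(y+\sqrt2\,\sigma g)^{2j}.$$
Now $H(y,w)=\sum_jc_jw^{h-j}y^{2j}$ with $c_j\ge0$. Summing with these coefficients gives
$$H(y+\Delta,w)\le H(y,w+2\sigma^2)+\Delta\,\partial_yH(y,w).$$
Apply this with $(y,\Delta,w)=(M_{i-1},\Delta_i,w_i)$ and telescope. The endpoints are $H(M_n,0)=M_n^{2h}$ and $H(0,w_0)=(2h-1)!!\,w_0^h\le(hw_0)^h$. ∎

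**Proof of Lemma 6.** Apply Lemma 11 with $h=r$, $\Delta_i=\sum_{e\text{ at }i}v_eG_e$ and $\sigma_i=\max|v_i|$. The last sum in that lemma expands into balance monomials. Because $\sum_e|v_e|\le N$ and $w_i\le2$, their coefficients have total absolute value at most
$$N\,\partial_yH(N,2)\le2rN\big(N+\sqrt{2r}\big)^{2r-1}\le\Gamma .$$
Since $W[1]\le2$, we get $W[Y_v^{2r}]\le2(2r)^r+\Gamma\,\mathrm{Imb}$. ∎

## Appendix C. Bounding the distance between matched sources

### C.1 Constructing the tests

Let $X\sim P_u$ and $X'\sim P_{u'}$ be independent, and reveal their coordinates in order. For every assignment $c$ to a set $R$,
$$\mathbf 1[X_R=X'_R=c]\ \ge\ \eta^{2|R|}+\sum_{j\in R}\xi_j^c,\tag{6}$$
where $\xi^c_j$ is a martingale difference at step $j$ and $|\xi_j^c|\le1$.

To see this, write the indicator as $JI$, where $I$ concerns the last coordinate of $R$. Positivity gives $\mathbb E[I\mid\text{past}]\ge\eta^2$. Hence $JI\ge\eta^2J+J(I-\mathbb E[I\mid\text{past}])$, and (6) follows by induction on $|R|$.

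**Proof of Lemma 7.** Give cell $e$ the weight $a_e=(\theta_{u,e}-\theta_{u',e})^2\le1$. Call a cell *active* if it contains both $X$ and $X'$, so that $V_{u,u'}$ is the total active weight. Let $y_j=X_j$ if $X_j=X'_j$, and $y_j=*$ otherwise. Set
$$p=\eta^{2d},\quad\gamma=\frac{p^2}{72d},\quad B=\Big\lceil\frac{4d^2}\gamma\Big\rceil,\quad A=\frac T{(2B)^d},\quad\lambda=\frac{\gamma A}{2\ell}.$$
For large enough $C_0$ we have $\lambda\ge1$.

*The tree.* A node consists of a pattern $\rho$, which assigns values in $\{0,1,*\}$ to some variables, and a set $\mathcal C$ of cells that agree with $\rho$ on their assigned parents. Unassigned variables are *free*. The root has the empty pattern and all cells.

At a node, build $F\subseteq\mathcal C$ greedily. The *load* of a free variable is the total weight of the cells in $F$ that have it as a parent. Add cells one at a time, each having all its free parents at load below $\lambda$. Stop when $F$ has weight at least $A$ or no cell can be added. All loads remain below $\lambda+1\le2\lambda$.

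- If $F$ reaches weight $A$, the node is a *witness* and has no children.
- Otherwise, call a free variable a *hub* if its load is at least $\lambda$. Every cell of $\mathcal C\setminus F$ has a hub as a parent, and there are at most $dA/\lambda=2d\ell/\gamma$ hubs. Split them into at most $B$ groups, each of size at most $\ell/(2d)+1$. Create a child for each group and each pattern on that group. The child extends $\rho$ by this pattern and keeps those cells of $\mathcal C$ that have a parent in the group and agree with the pattern.

Cells at depth $j$ have at most $d-j$ free parents, so the depth is at most $d$. A node has at most $B\cdot3^{\ell/(2d)+1}\le3Be^{\ell/d}$ children. There are therefore at most $(3B)^de^\ell$ witnesses.

*Reaching a witness.* Suppose $V_{u,u'}\ge T$. We descend from the root, maintaining at depth $j$ that $y$ agrees with $\rho$ and that $\mathcal C$ has active weight at least $(2B)^{d-j}A$.

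At a non-witness of depth $j<d$, the set $F$ has weight below $A$. So at least half of the active weight lies outside $F$, and the cells with a parent in some one group have active weight at least $(2B)^{d-j-1}A$. We move to the child given by $y$ on that group. At depth $d$ there are no free parents and $\mathcal C$ has weight at least $A$, so the node is a witness. Thus $y$ agrees with the pattern of some witness.

*The test of a witness.* Let $a\ge A$ be the weight of $F$. Let $v$ equal $\theta_u-\theta_{u'}$ on $F$ and $0$ elsewhere, so that $\|v\|^2\le a$. Then
$$Y_v=\sum_{e\in F}a_e\mathbf 1[e\text{ is active}]+M',$$
where $M'$ is a martingale whose increment bounds have squares summing to at most $4a$.

Apply (6) to the free parents of each $e\in F$, and sum with weights $a_e$. Whenever $y$ agrees with $\rho$, this gives
$$Y_v\ge pa+M'+M''.$$
Here $M''$ is a martingale under the unconditioned law. Its increments are bounded by the loads, whose squares sum to at most $2\lambda da$.

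By Azuma's inequality, each of $M'$ and $M''$ falls below $-pa/3$ with probability at most $e^{-\gamma A/\lambda}=e^{-2\ell}$. Outside these two events, agreement with $\rho$ implies $Y_v/\|v\|\ge p\sqrt A/3$.

Let $\mathcal F$ consist of the normalized tests of all witnesses. A union bound gives failure probability at most $2(3B)^de^{-\ell}$. ∎

### C.2 Changing measure

Fix $\Lambda\ge1$. Call a pair $(s,t)$ *typical* if $L_{U^s}(X^s)\le\Lambda$ and $L_{U^t}(X^t)\le\Lambda$. Markov's inequality and the bounds on row and column sums give
$$\mathbb E\,W[\text{not typical}]\le4k/\Lambda.\tag{7}$$

Given the observed samples, $(U^s,U^t)$ has density $L_u(X^s)L_{u'}(X^t)$ with respect to $\pi\times\pi$ whenever $s\neq t$. So if $\varphi_{st}(u,u')\ge0$ is determined by the observed samples and $(u,u')$, then
$$\mathbb E\,\frac1m\sum_{s\ne t\text{ typical}}\varphi_{st}(U^s,U^t)\le\Lambda^2\sup_{u,u'}\ \mathbb E\,\frac1m\sum_{s\ne t}\varphi_{st}(u,u').\tag{8}$$

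**Proof of Lemma 8.** For $\tau\ge e$, take $T=2C_0r\tau$, $\ell=4q\ln\tau$ and $\Lambda=\tau^{2q}$. Let $\mathcal F_{u,u'}$ be the families from Lemma 7. Say that a pair of samples *triggers* $(u,u')$ if $Y_v\ge\sqrt{2r\tau}$ for some $v\in\mathcal F_{u,u'}$. A pair with $V_{st}\ge T$ is of one of three kinds.

1. It is not typical. By (7), these pairs have expected mass at most $4k\tau^{-2q}$.
2. It is typical and triggers $(U^s,U^t)$. For fixed $(u,u')$, Lemmas 5 and 6 bound the expected triggering mass by $6C_0e^\ell\tau^{-r}$. By (8), these pairs have expected mass at most $6C_0\tau^{8q-r}=6C_0\tau^{-2q}$.
3. It does not trigger $(U^s,U^t)$. By Lemma 7, the expected number of such pairs is at most $C_0\tau^{-4q}m^2$. By Cauchy–Schwarz, their expected mass is at most $(C_0\tau^{-4q}\,\mathbb E\,\Omega)^{1/2}\le2\sqrt{C_0}\,k\tau^{-2q}$.

So for a constant $C_1$,
$$\mathbb E\,W[V\ge C_1q\tau]\le Ck\tau^{-2q}\qquad\text{for all }\tau\ge e.\tag{9}$$
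Integrating and using $W[1]\le2$,
$$\mathbb E\,W[V^q]\le(C_1q)^q\Big(2e^q+Ck\int_e^\infty q\tau^{-q-1}d\tau\Big)\le k(Cq)^q.\qquad∎$$

## Appendix D. Analyzing the estimates

**Proof of Lemma 9.** For a fixed test with $\|v\|\le1$, $Z_v^t$ is a martingale. Lemma 11 gives $\mathbb E(Z_v^t)^{4q}\le(4q)^{2q}$.

As a polynomial in the numbers $v_e\in[-1,1]$, $(Z^t_v)^{4q}$ has $N^{4q}$ terms with coefficients in $[-1,1]$. Each averaged coefficient has standard deviation at most $m^{-1/2}$. Hence
$$Q:=\sup_{\|v\|\le1}\frac1m\sum_t(Z_v^t)^{4q}\qquad\text{satisfies}\qquad\mathbb EQ\le(4q)^{2q}+1 .$$
By Jensen and Cauchy–Schwarz, $\mathcal N_s^{2q}\le4^q\big(mQ\sum_tW_{st}^2\big)^{1/2}$. The average over $s$ is at most $4^q\sqrt{\Omega Q}$, whose expectation is at most $4^q\sqrt{4k^2\,\mathbb EQ}\le k(Cq)^q$. ∎

**Proof of Theorem 2.** We treat both settings, using Lemma 10 when only the order is known.

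Call $s$ *covered* if $\sum_tW_{st}\mathbf 1[X^t\in e]\ge\beta$ for every cell $e$. The fraction of uncovered samples is at most $\mathrm{Def}/\beta\le\Phi/(\beta\Gamma)$. Since $\mathrm{err}_s^q\le n^q\le\Gamma$, they contribute at most $4/\beta$ in expectation.

Fix a covered $s$. With a known order, let $v=\hat\theta^s-\theta_{U^s}$. With a known graph, let $v$ equal this difference on the cells containing $X^s$ and $0$ on the others. In both cases $v$ is a test and $\|v\|^2=\mathrm{err}_s$.

Compare the minimizer $\hat\theta^s_i$ of (1) with the feasible function $\hat\theta_i^s-v_i$, and sum over $i$. This gives
$$\beta\|v\|^2\le\sum_tW_{st}\sum_iv_i(X^t)^2\le2\sum_tW_{st}\sum_iv_i(X^t)\big(X^t_i-\theta_{U^s,i}(X^t)\big).$$
The last inner sum equals
$$Z^t_v+\sum_iv_i(X^t)\big(\theta_{U^t,i}(X^t)-\theta_{U^s,i}(X^t)\big).$$
By Cauchy–Schwarz, the second term is at most $\|v\|\sqrt{V_{st}}$. With a known graph, this uses the fact that $v_i(X^t)=0$ unless $X^s$ and $X^t$ share their cell at $i$. Therefore
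$$\|v\|\le\frac2\beta\Big(\mathcal N_s+\sum_tW_{st}\sqrt{V_{st}}\Big),\qquad\text{and so}\qquad\mathrm{err}_s^q\le C^q\Big(\mathcal N_s^{2q}+\sum_tW_{st}V_{st}^q\Big).$$
Average over $s$ and apply Lemmas 8 and 9. ∎

**Proof of Theorem 1.** Let $\delta_i^2=\mathbb E\frac1m\sum_s(\hat\theta^s_i(X^s)-p_i^s)^2$. Theorem 2 and Jensen's inequality give $\sum_i\delta_i^2\le Cqk^{1/q}$.

Let $\psi^*$ be the estimator (2) with the true propensities in place of the estimated ones. Dividing $P_u(x)$ by the factors indexed by $S$, on the event $x_S=b$, gives the interventional law in source $u$. So $\psi^*$ is unbiased, and its variance is at most $\eta^{-|S|}/m$.

All true and estimated propensities are at least $\eta$. Replacing one factor at a time gives
$$|\hat\psi-\psi^*|\le\eta^{-|S|-1}\sum_{i\in S}\frac1m\sum_s\big|\hat\theta^s_i(X^s)-p^s_i\big|.$$
The theorem follows with $\varepsilon_i=(\delta_i+m^{-1/2})/\eta$, because $m\ge n$. ∎

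**Proof of Corollary 3.** Let $c=\eta^{2d}/8$ and $\alpha=c\delta^2\pi_{\min}$. Define $\rho$ by $\rho^{2q}=20k(Cq)^q/\alpha$, with $C$ from Theorem 2. Since $k\le1/\pi_{\min}$, the hypothesis places the sources more than $12\rho$ apart.

Call $s$ *accurate* if $\|\hat\theta^s-\theta_{U^s}\|\le\rho$. By Theorem 2 and Markov's inequality, with probability at least $0.95$ all but $\alpha m$ samples are accurate.

Take $m\ge C\ln(nk)/(\delta^4\pi_{\min})$ as well. Chernoff and Hoeffding bounds then give, with probability at least $0.95$:

- each source $u$ has empirical frequency within $\delta\pi_u/4$ of $\pi_u$;
- within each source, the empirical squared loss of every $[\eta,1-\eta]$-valued predictor of an $X_i$ from $d$ earlier variables is within $c\delta^2$ of its mean.

The second claim needs only the frequencies of assignments to $d+1$ variables.

Call $s$ *dense* if at least $\pi_{\min}m/2$ estimates lie within $2\rho$ of $\hat\theta^s$. Accurate samples are dense. A dense estimate is within $2\rho$ of an accurate one, and hence within $3\rho$ of a source. So a maximal set of dense estimates at pairwise distance above $6\rho$ has exactly one member per source. Assigning each sample to the nearest member labels all accurate samples correctly.

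The group frequencies are within $\delta$ of the weights. Refit each mechanism by least squares within each group. Mislabeled samples change the normalized loss by at most $2c\delta^2$, so the excess risk of the fit $g$ is at most $6c\delta^2$. By positivity, that excess risk is at least $\eta^{2d}\max|g-\theta_{u,i}|^2$. Hence $\max|g-\theta_{u,i}|\le\delta$. ∎

## Appendix E. Analyzing the program for unknown graphs

We prove Lemma 10 using three standard facts.

- By Farkas' lemma, an affine inequality valid on $\mathcal Z$ has a certificate of degree one.
- Certificates can be multiplied, and their degrees add.
- A nonnegative form in two variables is a sum of squares.

The first two show that a pseudo-measure $\mu$ sends every monomial into $[0,\mu[1]]$.

The three facts also show that Lemma 11 holds with $\preceq$ for $h\le2r$, provided $\Delta_i$ and $\sigma_i$ are affine in $z$ and $|\Delta_i|\le\sigma_i$ on $\mathcal Z$. Indeed, its proof uses only (5) and $\Delta^{2l}\le\sigma^{2l}$, multiplied by sums of squares. The left side of (5) is a nonnegative form in two variables. The difference $\sigma^{2l}-\Delta^{2l}$ is $(\sigma-\Delta)(\sigma+\Delta)$ times a sum of squares.

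**Lemmas 6 and 9.** The proof of Lemma 6 now applies as written. The proof of Lemma 9 uses only $\sum W_{st}^2\le\Omega$ and Lemma 5, which we prove next.

**Lemma 5.** Let $\kappa_u=\mathbb E_PL_u^2$, so that $\int\kappa_u\,d\pi=\kappa$. Define
$$\mu^0_{st}[g]=\frac1{m-1}\int L_u(X^s)L_u(X^t)\,g(z(u))\,d\pi,\qquad\nu[g]=\frac1\kappa\int\kappa_u\,g(z(u))\,d\pi,$$
$$\omega_{st}=\frac\kappa{(m-1)^2}\int\frac{L_u(X^s)^2L_u(X^t)^2}{\kappa_u}\,d\pi .$$
Condition (3) is Cauchy–Schwarz. Also $\mathbb E\,\omega_{st}=\kappa^2/(m-1)^2$, so $\mathbb E\,\Omega\le2k^2$.

We have $\mu^0_{st}[1]=W^0_{st}$. For a balance monomial $\phi$, we have $\mu^0_{st}[\phi]=W^0_{st}f(X^s,X^t)$, where $f$ is the conditional mean of $\phi(z(U),X,X')$ given the twins $(X,X')$. This $f$ is bounded by $1$. It has mean zero on twins, because at $z(U)$ the factor $G_e$ vanishes unless the twins agree on the true parents. The rest of the proof, from (4) on, is unchanged.

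**Lemma 8.** Fix $u,u'$ and let $v=\theta_u-\theta_{u'}$, with $R_i$ the union of the two parent sets of $i$. Put $a_i=\max v_i^2\le1$ and $a=\sum_ia_i$. Pairs with $a=0$ contribute nothing, so assume $a>0$. For independent $X\sim P_u$ and $X'\sim P_{u'}$,
$$Y_v=\sum_{i,S}z_{i,S}\,\mathbf 1[X_{S\cup R_i}=X'_{S\cup R_i}]\,v_i(X)^2+M'.$$
Here $M'$ is a martingale, linear in $z$, whose $j$th increment is at most $2\sqrt{a_j}$ in absolute value on $\mathcal Z$.

For each $(i,S)$, keep only one assignment to $S\cup R_i$ at which $v_i^2=a_i$, and apply (6) to it. This gives
$$Y_v\ge\eta^{6d}a+M\quad\text{on }\mathcal Z,\tag{10}$$
where $M$ is a martingale that is linear in $z$. On $\mathcal Z$ its $j$th increment is bounded by
$$\sigma_j=2\sqrt{a_j}+\lambda_j,\qquad\lambda_j=\sum_{i,S:\ j\in S\cup R_i}a_i\,z_{i,S}.$$
The out-degree bounds give $0\le\lambda_j\le3d$ on $\mathcal Z$, and the in-degree bounds give $\sum_j\lambda_j\le3da$. Hence
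$$\sum_j\sigma_j^2\preceq\sum_j(8a_j+6d\lambda_j)\preceq(8+18d^2)\,a.$$

Put $\bar M=M/\sqrt a$ and $\bar Y=Y_v/\sqrt a$. Apply Lemma 11 with $h=2r$ and take expectations coefficient by coefficient. The martingale terms vanish, leaving $\mathbb E\bar M^{4r}\preceq(Cr)^{2r}$.

Let $\bar M_{st}$ and $\bar Y_{st}$ be these polynomials for the pair $(s,t)$ and its true sources, set to zero if $V_{st}=0$. The polynomial $\bar M_{st}$ has at most $N$ coefficients, each bounded by $5d$. An average over distinct pairs of a kernel bounded by $1$ has variance at most $4/m$. So the average of $\bar M_{st}^{4r}$ differs from its mean by a polynomial whose coefficients have expected total absolute value at most $2(5dN)^{4r}/\sqrt m\le1$. Thus, even though $\nu$ depends on the data,
$$\mathbb E\,\frac1{m^2}\sum_{s\ne t}\nu[\bar M_{st}^{4r}]\le(Cr)^{2r}+1 .$$
By (3), Cauchy–Schwarz and $\mathbb E\,\Omega\le4k^2$, it follows that $\mathbb E\,W[\bar M^{2r}]\le k(Cr)^r$.

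Raising (10) to the power $2r$ gives
$$a^r\preceq C^r(\bar Y-\bar M)^{2r}\preceq(4C)^r\big(\bar Y^{2r}+\bar M^{2r}\big).$$
Apply $\mu_{st}$ and sum over typical pairs. The $\bar M$ term was just bounded. The $\bar Y$ term is bounded by Lemma 6 and (8), with $\varphi_{st}(u,u')=\mu_{st}[\bar Y^{2r}]\ge0$. We obtain
$$\mathbb E\,W[V^r\mathbf 1_{\text{typical}}]\le(\Lambda^2+k)(C_2r)^r$$
for a constant $C_2$. Take $\Lambda=\tau^{2q}$ with $\tau\ge e$. Markov's inequality and (7) give
$$\mathbb E\,W[V\ge C_2r\tau]\le4k\tau^{-2q}+(\tau^{4q}+k)\tau^{-10q}\le6k\tau^{-2q}.$$
This is (9), and the same integration finishes the proof. ∎

## Appendix F. Proving the lower bounds

**Proof of Theorem 4.** Let $h=\lfloor\log_2k\rfloor$ and $t=\max\{h,\lfloor(q/e)2^{h/q}\rfloor\}$. Then
$$qk^{1/q}/(4e)\le t\le qk^{1/q}.$$
There are $t$ vectors in $\mathbb F_2^h$ of which any $q$ are linearly independent. If $t=h$, take a basis. Otherwise choose the vectors greedily, avoiding all sums of at most $q-1$ earlier ones. There are fewer than $(et/q)^q\le2^h$ such sums.

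Let $n'=\lfloor n/2\rfloor$. The hypothesis on $n$ gives $t^2/n'\le1/(4\sqrt n)$.

*The models.* Write the values of the variables as $\pm1$. A leftover variable is uniform and independent of everything else. Under $P_0$ the edges are independent, $A_j$ is uniform, and $\mathbb E[B_j\mid A_j]=A_j/4$.

For each $t$-subset $J\subseteq[n']$, assign the $t$ vectors to $J$, calling them $w_j$. Let $U$ be uniform on $\mathbb F_2^h$, and let $Z_j=(-1)^{\langle w_j,U\rangle}$. For $j\in J$, let $A_j$ and $B_j$ be independent given $U$, each with mean $Z_j/2$. The other edges are as in $P_0$. Call the observed law $P_J$. In this model $\psi_j=1/2$ for $j\in J$, and $\psi_j=5/8$ otherwise.

*Correlations.* Given $U$, edge $j\in J$ has density $1+Z_j\phi_j$ with respect to $P_0$, where
$$\phi_j=\frac{(A_j+B_j)/2}{1+A_jB_j/4}.$$
Under $P_0$ the $\phi_j$ are independent, have mean zero, and are bounded by $1$. Therefore
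$$g_J:=\frac{P_J}{P_0}-1=\sum_{\emptyset\ne S\subseteq J:\ \sum_{j\in S}w_j=0}\ \prod_{j\in S}\phi_j ,$$
and only sets with $|S|>q$ appear. For fixed $J$ and a uniformly random $J'$, inner products in $L^2(P_0)$ satisfy
$$\mathbb E_{J'}|\langle g_J,g_{J'}\rangle|\le\sum_{l>q}\binom tl\Big(\frac t{n'}\Big)^l\le\Big(\frac{t^2}{n'}\Big)^{q+1}\le n^{-q/2}.$$
The top eigenvalue of a Gram matrix is at most its largest absolute row sum. So every query $f$ satisfies $\mathbb E_J\langle f,g_J\rangle^2\le n^{-q/2}$. The answer $\mathbb E_{P_0}f$ is thus within tolerance for all but an $n^{-q/4}$ fraction of the sets $J$.

*The error.* Let the oracle answer $\mathbb E_{P_0}f$ whenever this is allowed, and fix the algorithm's randomness. For at least $3/4$ of the sets $J$, the algorithm outputs the same estimates $\hat\psi_j$ as it does on $P_0$.

Let $I=\{j:\hat\psi_j<9/16\}$ for those estimates. Their total squared error is at least $|I\triangle J|/256$. If $|I|\ge2t$, then $|I\triangle J|\ge t$ for every $J$. Otherwise $I$ meets $J$ with probability at most $2t^2/n'\le1/4$, and $|I\triangle J|\ge t$ whenever they are disjoint.

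The error is therefore at least $t/256$ for at least half of the sets $J$. Averaging over the algorithm's randomness, some $J$ has expected error at least $t/512$. This proves part 1.

For part 2, use $t=h$ and a basis. Then $P_J=P_0$ for every $J$, so the output of any estimator is independent of $J$. The same count gives expected error at least $h/512$. ∎
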